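# Fully Dynamic $k$-Clustering on Graphs for Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In minimum-norm $k$-clustering on a weighted undirected graph, one chooses $k$ centers so as to minimize a monotone symmetric norm of the vector of distances from the vertices to the centers. Special cases include $k$-median, $k$-means, $k$-center and ordered $k$-median. Cruciani, Forster and Skarlatos recently maintained a constant-factor approximation for $(k,z)$-clustering under edge insertions. Their algorithm is randomized, and its amortized update time is superlinear in $k$.

We give a deterministic data structure that supports edge insertions and deletions in $O(n^\epsilon)$ worst-case time, for any constant $\epsilon>0$. It needs to know neither $k$ nor the objective. Given any $k$ and any monotone symmetric norm as a query, it identifies a constant-factor approximate set of at most $k$ centers in $O(n^\epsilon)$ time. For a fixed $k$ and norm, such a set can also be maintained explicitly in $O(n^\epsilon)$ amortized time.

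The method also gives a static constant-factor approximation for every monotone symmetric norm in $\tilde O(m)$ time. The previous constant-factor algorithm with at most $k$ centers, due to Chakrabarty and Swamy, solves linear programs over all pairs of points.

## 1 Introduction

A set of centers in a graph gives each vertex a cost, namely its distance to the nearest center. Clustering objectives differ in how they combine these costs. The $\ell_1$, $\ell_2$ and $\ell_\infty$ norms give $k$-median, $k$-means and $k$-center, and the $\ell_z$ norm gives $(k,z)$-clustering, up to taking a $z$-th root. A sum of the sorted costs with non-increasing weights gives ordered $k$-median.

All of these are monotone symmetric norms. Constant-factor approximations for ordered $k$-median were found in [BSS18, CS18]. Chakrabarty and Swamy [CS19] then obtained a $(408+\epsilon)$-approximation for every monotone symmetric norm by LP rounding. Pulyassary and Swamy [PS26] recently gave a fast sampling algorithm for this problem, but it opens more than $k$ centers.

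**Graph setting.** In a graph with $n$ vertices and $m$ edges, distances must be computed, and the natural target is time near-linear in $m$. Thorup [Tho05] reached it for $k$-median and $k$-center. Following [DS25, JJLL25], Forster, Nazari, Rao and Skarlatos [FNRS26] reached it for $(k,z)$-clustering with constant $z$. We know of no such result for general symmetric norms, or even for ordered $k$-median.

**Dynamic $k$-clustering algorithms.** When points enter and leave a fixed metric, $k$-median can be approximated with $\tilde O(k)$ update time [BCF25, Fan26]. Edge updates are harder to handle because they change the metric itself.

For $k$-center, Cruciani, Forster, Goranci, Nazari and Skarlatos [CFGNS24] obtained amortized update time $kn^{o(1)}$ under insertions only or deletions only. Their fully dynamic update time is superlinear in $n$. For $(k,z)$-clustering, Cruciani, Forster and Skarlatos [CFS26] obtained amortized update time $\tilde O(kn^{o(1)}+k^{1+1/\lambda})$, for any constant $\lambda\ge1$, under insertions by an oblivious adversary. For fully dynamic graphs, the baseline they mention is recomputation on a spanner after each update.

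The first stage of the algorithm in [CFS26] maintains $\tilde O(k)$ candidate centers and never reads the exponent $z$. The objective enters only when the candidates are reduced to $k$ centers, which is also where the dependence on $k$ arises. This suggests the following question.

> Can one maintain a summary of a dynamic graph, independent of both $k$ and the objective, from which $k$ good centers can be read off for any objective?

### 1.1 Our Contributions

We construct such a summary. In the dynamic results, edge weights are polynomially bounded positive integers and $m$ is the initial number of edges. Norms are accessed through a value oracle (see Section 3).

**Theorem 1.1.** *For every constant $\epsilon>0$, there is a deterministic data structure with preprocessing time $O((n+m)n^\epsilon)$ that supports edge insertions and deletions in $O(n^\epsilon)$ worst-case time. Given any $k\ge1$ and any monotone symmetric norm $f$, it returns in $O(n^\epsilon)$ time:*

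- *an $O(1)$-approximation of the optimal cost, and*
- *an $O(1)$-approximate set of at most $k$ centers. The set is described by $O(n^\epsilon)$ prefixes of stored lists, and can be listed in $O(k)$ further time.*

**Theorem 1.2.** *For every constant $\epsilon>0$, there is a deterministic algorithm that, given $k$ and a monotone symmetric norm $f$, explicitly maintains an $O(1)$-approximate set of at most $k$ centers. It processes $t$ edge insertions and deletions in total time $O((n+m+t)n^\epsilon)$.*

**Theorem 1.3.** *There is a randomized algorithm that, given a connected graph with positive edge weights, an integer $k\geq 1$ and a monotone symmetric norm $f$, computes with high probability an $O(1)$-approximate set of at most $k$ centers in $\tilde O(m)$ time.*

The approximation ratio is $2^{\mathrm{poly}(1/\epsilon)}$ in Theorems 1.1 and 1.2, and an absolute constant in Theorem 1.3. It never depends on $k$ or $f$.

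**Comparison with earlier work.** Relative to [CFS26], we allow deletions and adaptive adversaries, remove $k$ from the update time, and handle all symmetric norms with one structure. Three limitations remain:

- Our constants are very large, far larger than that of [CS19].
- Under insertions only and for $k=n^{o(1)}$, the algorithm of [CFS26] is faster than ours.
- The number of changes to an explicit center set is bounded only in the amortized sense. In the worst case, Theorem 1.1 rewrites the set in $O(k+n^\epsilon)$ time.

### 1.2 Structure of the Paper

Section 2 outlines the ideas, and Section 3 collects the tools we use. Section 4 defines the summary and proves Theorem 1.3. Section 5 maintains the summary under edge updates. Section 6 derives Theorems 1.1 and 1.2.

## 2 Technical Overview

**From a graph to a table.** At each of $O(\log n)$ distance scales we choose a well-separated set of *nodes*, preferring vertices with large balls, and we assign every vertex to a nearby node. Each node points to a heaviest nearby node one scale down. These ingredients are familiar. Heaviest balls are taken first in $k$-center with outliers [CKMN01], and the descent is that of Mettu and Plaxton [MP03] (see also [DS25, FNRS26]). Here they are fixed once, without reference to an objective.

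The pointers split the nodes into $n$ chains. Recording the amount assigned to each chain at each scale gives a table with $n$ rows and $O(\log n)$ columns. We show that clustering reduces to choosing $k$ rows so that the other rows have a small sum. The main step is an exchange argument that turns any $k$ centers into $k$ rows that are about as good at all scales simultaneously.

**Choosing rows.** If consecutive scales differ by a large constant factor, the rows fall into only $n^\epsilon$ types, and rows can be chosen by small linear programs over the type counts. From the minimum-norm literature [CS19, IS20] we borrow the enumeration of monotone budget sequences and iterative rounding against geometrically spaced budgets.

**Edge updates.** One edge update can change the assignment of most vertices, so we store only counts. We cover the graph by shallow trees and keep the counts on these trees. An update affects few trees, and their pieces are passed as weighted points to a smaller structure of the same kind. That structure runs on a vertex sparsifier of Haeupler, Long and Saranurak [HLS24]. Such hierarchies with periodic rebuilding are common for distance oracles [CGHPS20, FGNS23]. Our additional task is to count every vertex exactly once and to keep nodes separated across the hierarchy, since the exchange argument needs nearly exact ball sizes.

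## 3 Preliminaries

Let $G=(V,E,w)$. Unless stated otherwise, $G$ is connected, its weights are integers in $[1,W]$ with $W\le \mathrm{poly}(n)$, and $n$ exceeds a suitable constant. The notation $\tilde O$ hides polylogarithmic factors.

Write $\mathrm{Ball}[v,r]=\{u:\mathrm{dist}(u,v)\le r\}$. For $S\subseteq V$, let $d_S=(\mathrm{dist}(v,S))_{v\in V}$, with $\mathrm{dist}(v,\emptyset)=\infty$, and define
$$\mathrm{far}(S,r)=|\{v:d_S(v)>r\}|,\qquad \mathrm{tail}(S,r)=\sum_{v:\,d_S(v)>r}d_S(v).$$
For vectors, $\le$, $\min$ and $(\cdot)^+$ are coordinatewise, and $|x|$ is the $\ell_1$ norm. $\mathrm{Top}_\ell(x)$ is the sum of the $\ell$ largest coordinates of $x$.

**Definition 3.1 (minimum-norm $k$-clustering).** A norm $f$ on $\mathbb R^n$ is *monotone symmetric* if it is invariant under permutations of coordinates and $0\le x\le y$ implies $f(x)\le f(y)$. The task is to minimize $f(d_S)$ over nonempty $S\subseteq V$ with $|S|\le k$. The minimum is $\mathrm{OPT}$. We assume $k<n$.

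We evaluate $f$ only on vectors with $O(\log n)$ distinct entries, given with their multiplicities, and we charge $\tilde O(1)$ time per evaluation. This is the actual cost for $\ell_z$ norms, and for ordered norms given the prefix sums of their weights. In fact, $f$ is evaluated only on $O(n^\epsilon)$ vectors that do not depend on $E$ or $k$, so a slower oracle can be tabulated in advance.

**Lemma 3.2 (majorization [HLP34]).** *If $x,y\ge0$ and $\mathrm{Top}_\ell(x)\le\mathrm{Top}_\ell(y)$ for all $\ell$, then $f(x)\le f(y)$.*

The next two lemmas are standard. Appendix A proves them in the form we need.

**Lemma 3.3 ([BF81]).** *Let $A$ be a nonnegative matrix with column sums at most $\Delta$. Given $x$, one can find in polynomial time an integer vector $\hat x$ with $\lfloor x\rfloor\le\hat x\le\lceil x\rceil$ and $\|A(\hat x-x)\|_\infty\le\Delta$.*

**Lemma 3.4 (sparse covers [AP90, ABCP98]).** *For every constant $\delta\in(0,1)$ there is $\chi=O(1/\delta)$, $\chi\ge 1$, with the following property. Given $s>0$ and a weighted graph $H$ of size $|H|\le n^2$, one can deterministically compute in $O(|H|n^\delta)$ time a family of subtrees of $H$, called* clusters, *such that:*

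- *each cluster has diameter at most $\chi s$;*
- *each vertex lies in $O(n^\delta)$ clusters;*
- *each vertex $v$ has a* home *cluster containing $\mathrm{Ball}_H[v,s]$.*

We call such a family an *$s$-cover*.

Given constants $\delta$ and $\alpha$, a graph $H$ is a *sparsifier* for $U\subseteq V$ if $U\subseteq V(H)$, $|H|=O((|U|+1)n^\delta)$, and $\mathrm{dist}_G\le\mathrm{dist}_H\le\alpha\,\mathrm{dist}_G$ on $U\times U$.

**Lemma 3.5 ([HLS24, Theorems 1.8 and 13.1]).** *For every constant $\delta>0$ there is $\alpha=2^{\mathrm{poly}(1/\delta)}$ such that the following can be done deterministically, after $O((n+m)n^\delta)$ preprocessing, under insertions and deletions in $E$ and in $U$.*

*(a) Explicitly maintain a sparsifier for $U$ in $O(n^\delta)$ amortized update time.*

*(b) Explicitly maintain $2^{O(1/\delta)}$ graphs in $O(n^\delta)$ worst-case update time, and after each update indicate one that is a sparsifier for $U$.*

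**Lemma 3.6 ([Coh97]).** *Given $r$ and $\xi\in(0,1)$, all the numbers $|\mathrm{Ball}[v,r]|$ can be estimated within a factor $1+\xi$, with high probability, in $\tilde O(m/\xi^2)$ time.*

## 4 Static Minimum-Norm $k$-Clustering Algorithm

This section proves Theorem 1.3. Everything before Section 4.3 is reused in the dynamic setting.

**State of the algorithm.** Fix constants
$$a\ge1,\qquad b\ge4(a+2),\qquad K\ge b,\qquad \rho\ge100K.$$
Let $r_i=\rho^{i-1}$, and let $L$ be the least index with $r_L\ge nW$. Let $\gamma=2^{1/\lceil\log_2n\rceil}$.

**Definition 4.1 (skeleton).** A *skeleton* has, for each level $i\in[0,L]$, a set $N_i\subseteq V$ of *nodes*, a *mass* $\mu_i(c)$ for each node, and a map $\pi_i:V\to N_i$. They satisfy the following properties.

- **(P1)** Distinct nodes of $N_i$ are more than $br_i$ apart.
- **(P2)** $1\le\mu_i(c)\le|\mathrm{Ball}[c,ar_i]|$ for all $c\in N_i$.
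- **(P3)** $\mathrm{dist}(v,\pi_i(v))\le Kr_i$ and $|\mathrm{Ball}[v,2r_i]|\le\gamma\,\mu_i(\pi_i(v))$ for all $v\in V$.
- **(P4)** For $i\ge1$, each $c\in N_i$ has a *child* $\mathrm{ch}(c)\in N_{i-1}$ within distance $br_i/4$. The child's mass is at least that of every node of $N_{i-1}$ within distance $(a+2)r_i$ of $c$.

Since $Kr_0<1$, we have $N_0=V$, $\pi_0=\mathrm{id}$ and $\mu_0\equiv1$. We regard nodes of different levels as different objects.

By (P1), no two nodes share a child. The child pointers therefore split the nodes into $n$ *chains*, one ending at each $v\in N_0$. We call $v$ the *base* of the nodes on its chain. A node of level $i$ is within $(b/4)\sum_{j\le i}r_j\le br_i/2$ of every lower node on its chain.

The *table* of the skeleton has entries
$$T(v,i)=|\pi_i^{-1}(c)|+\mu_i(c),$$
where $c$ is the level-$i$ node with base $v$. If there is no such node, $T(v,i)=0$. For each row $v$, put
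$$y_j(v)=\sum_{i\ge j}r_i\,T(v,i),\qquad M_j(v)=\max_{i\le j}T(v,i).$$

### 4.1 Analysis of the Table

#### 4.1.1 Upper Bound on the Cost of a Solution

**Lemma 4.2.** *Let $S\subseteq V$ and $\lambda\ge0$, and suppose $T(v,j)\le\lambda$ for all $v\notin S$. Then*
$$\mathrm{far}(S,3Kr_j)\le\sum_{v\notin S:\ M_j(v)\le4\lambda}T(v,j).$$

*Proof.* Let $u\in V$, and let $v$ be the base of $\pi_j(u)$. It suffices to show that $\mathrm{dist}(u,S)\le3Kr_j$ whenever $v$ does not occur in the sum. If $v\in S$, then $\mathrm{dist}(u,S)\le Kr_j+br_j/2$.

Otherwise $v\notin S$ and $T(v,i)>4\lambda$ for some $i\le j$. By the hypothesis, $i<j$. Let $c$ be the level-$i$ node with base $v$, and let $c'=\pi_j(c)$. By (P2) and (P3),
$$4\lambda<T(v,i)\le2|\mathrm{Ball}[c,Kr_i]|\le2|\mathrm{Ball}[c,2r_j]|\le4\mu_j(c').$$
So the row of $c'$ has a level-$j$ entry above $\lambda$, and the base of $c'$ is in $S$. Going from $u$ through $\pi_j(u)$, $c$ and $c'$ to that base takes length at most $2(Kr_j+br_j/2)\le3Kr_j$. ∎

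#### 4.1.2 Lower Bound on the Optimal Solution

A vertex *touches* a node $c\in N_i$ if it is within distance $(a+1)r_i$ of $c$. By (P1), a vertex touches at most one node per level. The next lemma trades centers with small balls for nodes of a single level.

**Lemma 4.3 (exchange).** *Fix a level $i$, and write $r=r_i$ and $\beta(x)=|\mathrm{Ball}[x,r]|$. Let $Z\subseteq Y\subseteq V$, where the vertices of $Z$ are pairwise more than $2(K+1)r$ apart. Let $e=\mathrm{far}(Y,r)$. Then there are $A\subseteq N_i$ and $Y'$ with $Z\subseteq Y'\subseteq Y$ such that:*

1. *$|A|=|Y\setminus Y'|$ and $\sum_{x\in Y\setminus Y'}\beta(x)\le2e$;*
2. *the sum of $|\pi_i^{-1}(c)|+\mu_i(c)$ over the nodes $c\in N_i\setminus A$ not touched by $Y'$ is at most $34e$.*

*Proof.* We drop the index $i$. The *cores* $\mathrm{Ball}[c,ar]$ of the nodes are disjoint. Let $u(c)$ be the number of vertices in the core of $c$ that are farther than $r$ from $Y$. The ball $\mathrm{Ball}[x,r]$ meets this core only if $x$ touches $c$. Hence
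$$\sum_cu(c)\le e,\qquad \mu(c)\le u(c)+\sum_{x\in Y\text{ touching }c}\beta(x).\tag{1}$$

Call $c$ *crowded* if at least $10\mu(c)$ vertices of $\pi^{-1}(c)$ are within $r$ of $Y$. Let $A$ be the set of crowded nodes not touched by $Y$, and let $q=|A|$.

For each crowded node touched by $Y$ but not by $Z$, choose as its *keeper* a vertex of $Y$ that touches it and has largest $\beta$. The vertices of $Y\setminus Z$ that are not keepers are *free*. For $\lambda\ge0$, define three counts:

- $C(\lambda)$ counts the crowded nodes with $\mu(c)\le\lambda$.
- $F(\lambda)$ counts the free vertices with $\beta(x)\le\lambda$.
- $I(\lambda)$ counts the keepers $x$ that are the only vertex of $Y$ touching their node $c$ and satisfy $\beta(x)\le\lambda<\mu(c)$.

By (1),
$$\sum_{c\in A}\mu(c)+\int_0^\infty I(\lambda)\,d\lambda\le e.\tag{2}$$

*Crowded nodes require many centers.* If $\mathrm{Ball}[x,r]$ meets $\pi^{-1}(c)$, then (P3) gives $\beta(x)\le\gamma\mu(c)\le2\mu(c)$ and $\mathrm{dist}(x,c)\le(K+1)r$. At most one such $x$ lies in $Z$. So if $c$ is crowded, the balls around $Y\setminus Z$ cover at least $8\mu(c)$ vertices of $\pi^{-1}(c)$, and
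$$\sum_{x\in Y\setminus Z}\frac{|\mathrm{Ball}[x,r]\cap\pi^{-1}(c)|}{\beta(x)}\ge4.$$
Summed over all $c$, each $x$ contributes at most $1$. Thus at least $4C(\lambda)$ vertices of $Y\setminus Z$ have $\beta(x)\le\gamma\lambda$.

*Many of these centers are free.* Consider the keepers with $\beta(x)\le\lambda$. At most $C(\lambda)$ of them belong to nodes of mass at most $\lambda$. At most $F(\lambda)$ belong to nodes touched by a second vertex of $Y$, because that vertex is free and has no larger $\beta$. The others are counted by $I(\lambda)$. Adding the free vertices and using the threshold $\gamma\lambda$, we obtain
$$4C(\lambda)\le2F(\gamma\lambda)+I(\gamma\lambda)+C(\gamma\lambda).$$

Iterate this inequality $p=\lceil\log_2n\rceil$ times. Since $\gamma^p=2$ and $4^{-p}n\le1/3$,
$$C(\lambda)\le\tfrac23F(2\lambda)+J(\lambda)+\tfrac13,\qquad\text{where } J(\lambda)=\sum_{s=1}^p4^{-s}I(\gamma^s\lambda).$$
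Either $C(\lambda)=0$ or $C(\lambda)-\frac13\ge\frac23C(\lambda)$. In both cases,
$$C(\lambda)\le F(2\lambda)+\tfrac32J(\lambda).\tag{3}$$
Also $\int J\le\frac13\int I$.

*The exchange.* For large $\lambda$ we have $J(\lambda)=0$, so (3) shows that there are at least $q$ free vertices. Obtain $Y'$ by removing from $Y$ the $q$ free vertices with smallest $\beta$. By (3) and (2),
$$\begin{aligned}\sum_{x\in Y\setminus Y'}\beta(x)&=2\int_0^\infty(q-F(2\lambda))^+\,d\lambda\\&\le2\int_0^\infty(q-C(\lambda))^+\,d\lambda+3\int J\\&\le2\sum_{c\in A}\mu(c)+\int I\ \le\ 2e.\end{aligned}$$
This proves the first claim and gives $\mathrm{far}(Y',r)\le3e$.

The nodes not touched by $Y'$ therefore have total mass at most $3e$. Those outside $A$ are not crowded, since $Y'$ contains $Z$ and all keepers. Their preimages under $\pi$ thus have total size at most $10\cdot3e+e$. Adding their masses gives $34e$. ∎

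**Lemma 4.4.** *For every nonempty $X\subseteq V$, there is $S\subseteq V$ with $|S|\le|X|$ such that*
$$\sum_{v\notin S}y_j(v)\le110\,\mathrm{tail}(X,r_j)\qquad\text{for all }j\in[0,L].$$

*Proof.* We construct sets $X=Y_{L+1}\supseteq Y_L\supseteq\dots\supseteq Y_0$, and we *buy* one node for each vertex removed. Let $e_i=\mathrm{far}(Y_{i+1},r_i)$. Level $i$ is processed in two steps. The first step is skipped for $i=L$, where we take $Z=\emptyset$.

*Step 1.* Start with $Z=\emptyset$, and consider each $c\in N_{i+1}$ touched by $Y_{i+1}$.

- If $Y_{i+1}$ touches $\mathrm{ch}(c)$, put one vertex of $Y_{i+1}$ that touches $\mathrm{ch}(c)$ into $Z$.
- Otherwise buy $\mathrm{ch}(c)$, and remove a vertex $x_c\in Y_{i+1}$ that touches $c$.

In both cases the chosen vertex is within $br_{i+1}/3$ of $c$. So the chosen vertices are pairwise more than $br_{i+1}/3>2(K+1)r_i$ apart. In particular, no vertex of $Z$ is removed.

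The node $\pi_i(x_c)$ is within $(a+1)r_{i+1}+Kr_i\le(a+2)r_{i+1}$ of $c$. By (P3) and (P4), $|\mathrm{Ball}[x_c,r_i]|\le2\mu_i(\mathrm{ch}(c))$. The bought children are distinct and are not touched by $Y_{i+1}$, so their total mass is at most $e_i$. Hence the radius-$r_i$ balls of the removed vertices have total size at most $2e_i$. The remaining set $Y$ satisfies $\mathrm{far}(Y,r_i)\le3e_i$.

*Step 2.* Apply Lemma 4.3 to $Z\subseteq Y$. Buy the nodes of $A$, and set $Y_i=Y'$.

Let $S$ consist of $Y_0$ and the bases of all bought nodes. Then $|S|\le|X|$.

By induction on $i$, every node of $N_i$ touched by $Y_i$ has its base in $S$. For $i=0$, such a node belongs to $Y_0$. For $i>0$, its child was either bought or is touched by $Y_{i-1}$. Lemma 4.3 now gives
$$\sum_{v\notin S}T(v,i)\le34\cdot3e_i=102e_i.$$

The radius-$r_l$ balls of the vertices removed at level $l$ have total size at most $2e_l+6e_l$. Therefore $e_i\le\mathrm{far}(X,r_i)+8\sum_{l>i}e_l$. Multiplying by $r_i$ and summing the geometric series yields
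$$\sum_{i\ge j}r_ie_i\le\frac{\rho}{\rho-1}\,\mathrm{tail}(X,r_j)+\frac8{\rho-1}\sum_{l\ge j}r_le_l.$$
Hence $\sum_{i\ge j}r_ie_i\le\frac{\rho}{\rho-9}\,\mathrm{tail}(X,r_j)$. The lemma follows because $\rho\ge1200$. ∎

### 4.2 Choosing the Rows

**Types.** Let $\hat y_j(v)$ and $\hat M_j(v)$ be $y_j(v)$ and $M_j(v)$ rounded up to powers of $\rho$, with $0$ left unchanged. The *type* of row $v$ is the pair of sequences $(\hat y(v),\hat M(v))$.

Both sequences are monotone, with values in $\Gamma=\{0,1,\rho,\dots,\rho^{2L}\}$. There are at most $2^{3L+2}$ non-increasing sequences of length $L+1$ over $\Gamma$, and equally many non-decreasing ones. So the number of types is at most
$$Q=2^{6L+4}=O\big((nW)^{6/\log_2\rho}\big).$$
Let $\nu_\tau$ be the number of rows of type $\tau$.

**Budgets.** A *budget* is a sequence $B_0\ge\dots\ge B_L=0$. It is a *grid budget* if its entries lie in $\Gamma$. There are at most $Q$ grid budgets. With $\bar r_0=0$ and $\bar r_j=r_j$ for $j\ge1$, define
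$$\varphi_B(\ell)=\min_j\,(\ell\,\bar r_j+B_j).$$
This function is concave and non-decreasing, and $\varphi_B(0)=0$. So the vector $z_B=(\varphi_B(\ell)-\varphi_B(\ell-1))_{\ell=1}^n$ is nonnegative and sorted. It has $O(L)$ distinct entries, and $\mathrm{Top}_\ell(z_B)=\varphi_B(\ell)$. Set $\mathrm{price}(B)=f(z_B)$.

Let $\Pi_B$ be the set of vectors $x\ge0$, indexed by types, that satisfy
$$\sum_\tau x_\tau\,\hat y(\tau)\le B,\qquad x_\tau=0\ \text{ unless }\ \hat y(\tau)\le B.$$
Here $x_\tau$ stands for the number of rows of type $\tau$ that are *not* centers.

**Observation 4.5.** *The set $\Pi_B$ is downward closed, and $\Pi_B+\Pi_{B'}\subseteq\Pi_{B+B'}$. The price is monotone and subadditive, and $\mathrm{price}(\rho B)\le\rho\,\mathrm{price}(B)$.*

*Proof.* The claims about $\Pi_B$ are immediate. Taking the larger of the two minimizing indices shows that $\varphi_{B+B'}\le\varphi_B+\varphi_{B'}$. Also $\varphi_B$ is monotone in $B$, and $\varphi_{\rho B}\le\rho\varphi_B$. Now apply Lemma 3.2 and the triangle inequality. ∎

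**Lemma 4.6.** *There are a grid budget $B^*$ with $\mathrm{price}(B^*)\le111\rho^2\,\mathrm{OPT}$ and a vector $x\in\Pi_{B^*}$ with $x\le\nu$ and $|x|\ge n-k$.*

*Proof.* Let $X$ be an optimal solution, and take $S$ from Lemma 4.4. Let $x$ count the rows outside $S$ by type. Let $B_j^*$ be $110\rho\,\mathrm{tail}(X,r_j)$ rounded up to $\Gamma$. Then $x\in\Pi_{B^*}$.

Fix $\ell$, and let $d$ be the $\ell$-th largest entry of $d_X$. If $d=0$, then $\varphi_{B^*}(\ell)\le B_0^*\le110\rho^2\,\mathrm{Top}_\ell(d_X)$.

Otherwise take the least $j$ with $r_j\ge d$. Then $\ell r_j\le\rho\,\mathrm{Top}_\ell(d_X)$ and $\mathrm{tail}(X,r_j)\le\mathrm{Top}_\ell(d_X)$. So in both cases $\varphi_{B^*}(\ell)\le111\rho^2\,\mathrm{Top}_\ell(d_X)$, and Lemma 3.2 applies. ∎

**Lemma 4.7 (rounding).** *Given a budget $B$ and $x\in\Pi_B$ with $x\le\nu$, one can compute in $\mathrm{poly}(Q)$ time an integer vector $\hat x$ with $\lfloor x\rfloor\le\hat x\le\lceil x\rceil$ and $|\hat x|\ge|x|$ that has the following property. Every set $S$ that omits exactly $\hat x_\tau$ rows of each type $\tau$ satisfies $f(d_S)\le\rho^4\,\mathrm{price}(B)$.*

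*Proof.* Round the positive entries of $B$ up to powers of $\rho$. This costs a factor of at most $\rho$ in the price. From now on, consider only types in the support of $x$.

Let $j(\tau)$ be the largest $j$ with $r_j\hat M_j(\tau)\le4\rho B_j$. It exists because $r_0\hat M_0(\tau)=1\le\hat y_0(\tau)\le B_0$. Note that $B_{j(\tau)}>0$. Define
$$A_j(\tau)=\begin{cases}\min\{\hat y_j(\tau),\,8\rho B_{j(\tau)}\}&\text{if }j\le j(\tau),\\0&\text{otherwise.}\end{cases}$$

Form a matrix with one row $(A_j(\tau)/B_j)_\tau$ for each index $j$ at which a positive value of $B$ first occurs. Its entries lie in $[0,1]$. The denominators are distinct powers of $\rho$, so each column sums to at most $16\rho$.

Append a row whose entries all equal $16\rho$, and apply Lemma 3.3 with $\Delta=32\rho$. The appended row gives $|\hat x|\ge|x|-2$. Rounding up at most two more coordinates then ensures $|\hat x|\ge|x|$. We obtain
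$$\sum_\tau A_j(\tau)\,\hat x_\tau\le(32\rho+3)B_j\le33\rho B_j.$$
This holds for every $j$, because $A_j(\tau)$ is non-increasing in $j$ and vanishes when $B_j=0$.

Every row outside $S$ has $T(v,i)\le B_i/r_i$. Apply Lemma 4.2 at level $i$ with $\lambda=B_i/r_i$. A row of type $\tau$ occurs in the resulting sum only if $i\le j(\tau)$. Moreover, such a row satisfies
$$\sum_{j\le i\le j(\tau)}r_iT(v,i)\le A_j(\tau),$$
since the left side is at most $y_j(v)$ and at most $2r_{j(\tau)}M_{j(\tau)}(v)$. Therefore
$$\sum_{i\ge j}r_i\,\mathrm{far}(S,3Kr_i)\le33\rho B_j.$$

In particular, $\mathrm{far}(S,3Kr_L)=0$. Using also $3Kr_0<1$, every vertex $u$ and every $j$ satisfy
$$d_S(u)\le3K\bar r_j+3K\rho\sum_{i\ge j}r_i\,\mathbf 1[d_S(u)>3Kr_i].$$
It follows that $\mathrm{Top}_\ell(d_S)\le3K\ell\,\bar r_j+99K\rho^2B_j$ for every $j$. So $\mathrm{Top}_\ell(d_S)\le\rho^3\varphi_B(\ell)$, and Lemma 3.2 finishes the proof. ∎

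**Corollary 4.8.** *Suppose the rows of the table are stored in lists by type, together with the counts $\nu$. Given $k$ and $f$, one can find in $\mathrm{poly}(Q)$ time an $O(\rho^6)$-approximation of $\mathrm{OPT}$, and an $O(\rho^6)$-approximate solution consisting of one prefix of each list.*

*Proof.* For each grid budget $B$, maximize $|x|$ over $x\in\Pi_B$ with $x\le\nu$. This is a linear program of size $\mathrm{poly}(Q)$. Among the budgets that reach $n-k$, take one of least price and round its optimal solution. Select the first $\nu_\tau-\hat x_\tau$ rows of each type. The resulting set $S$ has at most $k$ vertices. By Lemmas 4.6 and 4.7,
$$\mathrm{OPT}\le f(d_S)\le\rho^4\,\mathrm{price}(B)\le111\rho^6\,\mathrm{OPT}.\qquad∎$$

### 4.3 Finishing the Proof of Theorem 1.3

**Lemma 4.9.** *A skeleton with $a=2$ and $b=K=16$ can be computed with high probability in $\tilde O(m)$ time.*

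*Proof.* Fix $i\ge1$. Apply Lemma 3.6 with $\xi=\Theta(1/\log n)$. After scaling and rounding, we get values $\mu_i(v)\ge1$ that are powers of $\sqrt\gamma$ and satisfy
$$|\mathrm{Ball}[v,2r_i]|/\gamma\le\mu_i(v)\le|\mathrm{Ball}[v,2r_i]|.$$

Process the $O(\log^2n)$ classes of equal value in decreasing order. A *candidate* is a vertex of the current class that is farther than $br_i$ from $N_i$. While candidates exist, add a uniformly random one to $N_i$. When none is left, let $\pi_i$ map each vertex of the class to its nearest current node. This gives (P1)–(P3).

As in [Tho05], we maintain the distances to $N_i$ by Dijkstra searches that continue only from vertices whose distance decreases. Fix a vertex $u$. Conditioned on decreasing its distance, the new node is uniform among the candidates that would do so. The number of these candidates then halves with probability at least $1/2$. So, with high probability, $u$ is scanned $O(\log n)$ times per class.

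Finally, let $\mathrm{ch}(c)$ be a heaviest node of $N_{i-1}$ in $\mathrm{Ball}[c,4r_i]$. This ball contains $\pi_{i-1}(c)$, so the child exists. The balls are disjoint, so one multi-source search finds all children. ∎

*Proof of Theorem 1.3.* We first reduce the range of the weights. Normalize $f(1,0,\dots,0)=1$, so that $\|x\|_\infty\le f(x)\le n\|x\|_\infty$ for $x\ge0$. Let $\lambda$ be the $k$-th largest weight in a minimum spanning tree. The edges lighter than $\lambda$ leave more than $k$ components, and the edges of weight at most $\lambda$ leave at most $k$. Hence $\lambda\le\mathrm{OPT}\le n^2\lambda$.

Round all weights up to multiples of $\lambda/n^2$, and cap them at $n^4\lambda$. The optimum at most doubles. In an $O(1)$-approximate solution, no vertex reaches its center through a capped edge, so the solution costs no more in the original graph. After scaling, $W\le n^6$.

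Choose the absolute constant $\rho$ large enough that the $\mathrm{poly}(Q)$ time in Corollary 4.8 is $O(n)$. Then apply Lemma 4.9 and Corollary 4.8. ∎

## 5 Fully Dynamic Skeletons on Graphs

Fix a small constant $\eta$ such that $h=1/\eta$ is an integer, and let $\delta=\eta^2$. The constants hidden in exponents $O(\eta)$ and $O(\delta)$ are absolute.

**Theorem 5.1.** *There are constants $a,b,K,\rho\le2^{\mathrm{poly}(1/\eta)}$, with $Q=O(n^\eta)$, for which the following can be done deterministically.*

*(a) Maintain the table of a skeleton over $t$ edge updates in total time $(n+m+t)n^{O(\eta)}$.*

*(b) After $(n+m)n^{O(\eta)}$ preprocessing, maintain $O(n^\eta)$ tables in worst-case update time $n^{O(\eta)}$. After each update, indicate one that is the table of a skeleton of the current graph.*

*In both cases, the rows are stored in lists by type.*

### 5.1 Tiers

**State of a tier.** A *point* is a record with a *location* in $V$. The distance between two points is the distance between their locations. The input of a *tier* is a dynamic set of points and a dynamic graph $H$. We regard every location as a vertex of $H$.

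A tier is built from a snapshot $H^\circ$ of $H$ and from the points present at that time, which we call *old*. It computes one or two covers of $H^\circ$ and attaches *items* to their clusters. An item is a record derived from an old point and placed at that point's location. The tier also produces at most one *output* record per old point. Section 5.2 specifies the items and outputs. Initially all clusters are *closed*.

**Handling a change.** When an edge of $H$ or a point is inserted or deleted, the tier takes three steps.

1. It *marks* the endpoints of the edge, or the location of the point. Every cluster that contains a marked vertex becomes *open* and stays open.
2. It removes a deleted edge from all clusters, and it removes the items of a deleted point.
3. It updates its *exported* points. A *fragment* is a component of an open cluster that holds at least one item. Each fragment exports one point, which is located at one of its items and combines their records. Every current point that is not old is exported unchanged.

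When a fragment changes, its exported point is deleted and a new one is inserted. Records are combined by sums and maxima, so Euler tour trees [HK99] maintain them in $O(\log n)$ worst-case time per operation.

Building a tier thus takes $n^{O(\delta)}$ time per unit of input size. Each change takes $n^{O(\delta)}$ worst-case time and causes $n^{O(\delta)}$ changes to the exports and outputs. These time bounds hold for arbitrary $H$. Correctness will depend only on the current $H$, through the next lemma.

**Lemma 5.2.** *Suppose that $H$ is currently a sparsifier for the set of locations, and consider an $s$-cover of the tier.*

1. *All old points located in a closed cluster are still present. Any two of them are within $\chi s$ in $G$, and so are any two items of one fragment.*
2. *Let $p$ be an old point whose home cluster is closed, and let $s'\le s$. Then every current point $p'$ with $\mathrm{dist}_G(p,p')\le s'/\alpha$ is old and satisfies $\mathrm{dist}_{H^\circ}(p,p')\le s'$.*

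*Proof.* A closed cluster contains no marked vertex, so it has lost no edge and no point. Closed clusters and fragments are subtrees of the current $H$ with diameter at most $\chi s$. Since $H$ does not underestimate distances between locations, the first claim follows.

For the second claim, take a path of length at most $s'$ from $p$ to $p'$ in $H$. By induction along the path, each of its vertices lies in $\mathrm{Ball}_{H^\circ}[p,s']$. Indeed, such a vertex is in the home of $p$ and hence unmarked, so the next edge belongs to $H^\circ$. The location of $p'$ is unmarked as well, so $p'$ is old. ∎

A *hierarchy* consists of tiers $0,\dots,h$, where the points of tier $g+1$ are the exports of tier $g$. Its output is the union of the outputs of its tiers. It is *valid* if three conditions hold: all tiers are up to date, the graph of each tier is a sparsifier for its locations, and tier $h$ exports nothing.

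**Lemma 5.3 (update time).**

*(a) Suppose tier $0$ has $O(n)$ points. Then a valid hierarchy can be maintained in total time $(n+m+t)n^{O(\eta)}$, where $t$ counts the edge updates and the changes to those points.*

*(b) Suppose tier $0$ has $n^{1+O(\eta)}$ points, of which $n^{O(\eta)}$ change per edge update. Then $2^{\mathrm{poly}(1/\eta)}$ candidate outputs, each of size $n^{1+O(\eta)}$, can be maintained explicitly in worst-case time $n^{O(\eta)}$ per edge update. After each update, an indicated candidate is the output of a valid hierarchy. Preprocessing takes $(n+m)n^{O(\eta)}$ time.*

*Proof.* For $g<h$, let $\Delta_g=\lceil n^{1-(g+1)\eta}\rceil$. In both parts, tier $h$ is rebuilt after every update, so it exports nothing.

(a) Each tier obtains its graph from Lemma 3.5(a), applied to $G$ and the tier's locations. We process the tiers in increasing order. Tier $g<h$ is rebuilt if its input has changed more than $\Delta_g$ times since it was last built. Only after that do we pass the net change of its exports to the next tier, deletions first. Hence the input of tier $g$ has size $n^{1-g\eta+O(\delta)}$, and rebuilding costs $n^{O(\eta)}$ per input change.

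A rebuild deletes exports but creates none. So the total number of input changes grows by a factor $n^{O(\delta)}$ per tier, up to an additive $(n+m+t)n^{O(\delta)}$. Since $h\delta=\eta$, the bound follows.

(b) We use global rebuilding [Ove83]. For each point set entering tier $g$, run Lemma 3.5(b). If $g<h$, run four copies of the tier on each of the resulting graphs. Each copy keeps a private replica of its input and cycles through four stages, each lasting $\Delta_g$ edge updates:

1. Freeze the replica and build the tier from it.
2. Replay the postponed and the incoming changes at double speed.
3. *Serve*, that is, process changes as they arrive.
4. Erase the tier, including its exports and outputs.

The copies are staggered so that one of them is always serving. The exports of each copy form a point set entering tier $g+1$. This gives a tree of copies with $2^{\mathrm{poly}(1/\eta)}$ leaves, which we initialize during preprocessing. Each root-to-leaf path yields one candidate output. Following the indicated graph and the serving copy at every tier gives a valid hierarchy.

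Stage 1 creates no exports, and stage 4 erases exports created by the changes of $3\Delta_g$ updates. So the number of changes per edge update grows by a factor $n^{O(\delta)}$ per tier, and it stays $n^{O(\eta)}$. It follows that every point set entering tier $g$ has size $n^{1-g\eta+O(\eta)}$.

Suppose a graph is a sparsifier at some time while a copy is serving. Then it also had size $n^{1-g\eta+O(\eta)}$ at that copy's snapshot, at most $3\Delta_g$ updates earlier. A copy whose snapshot is larger is therefore not needed, and it skips the cycle. We likewise skip oversized rebuilds of tier $h$. Spreading the remaining work evenly over each stage costs $n^{O(\eta)}$ per update. ∎

### 5.2 Two Hierarchies

The next two lemmas hold with a common constant $1\le\kappa\le2^{\mathrm{poly}(1/\eta)}$. In their proofs, each point *represents* a set. These sets are used only in the analysis. They are defined at the current moment, by induction on the tier.

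**Lemma 5.4 (aggregation).** *Let $r>0$. Consider dynamic sets of vertices called* clients *and* sources, *whose members carry values to be combined by sum or by maximum. There is a hierarchy that, when valid, outputs a set of* groups *with the following properties.*

- *Each group has a location, a nonempty set of clients and a set of sources. It stores only the location and the combined values of the two sets.*
- *The client sets of the groups partition the clients.*
- *The source set of a group includes every source within $r$ of one of its clients.*
- *All clients and sources of a group are within $\kappa r$ of its location.*

*Proof.* There are client points and source points. Tier $0$ has one point for each client and one for each source. With $R_0=0$, we maintain two invariants at tier $g$.

- **(I1)** The client points represent disjoint nonempty sets, whose union is the set of clients not grouped by earlier tiers. The source points represent disjoint sets of sources. Each set lies within $R_g$ of its point.
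- **(I2)** Every source within $r$ of a represented client is represented.

Let $s=\alpha(2R_g+r)$ and $R_{g+1}=R_g+\chi^2s$. The tier computes a *fine* $s$-cover and a *coarse* $\chi s$-cover. Each old client point is an item of its fine home, and each old source point is an item of its coarse home. The point exported by a fragment represents the union of the sets of its items.

Each closed fine cluster that has items outputs a group, located at one of these items. The group's clients are those represented by the items. Its sources are those represented by all old source points located in the cluster. The combined values are computed when the tier is built, and the group is withdrawn when the cluster opens.

Lemma 5.2(1) shows that each group lies within $R_{g+1}$ of its location, and that (I1) holds at tier $g+1$.

Now let a client be represented by a point $p$, and consider a source within $r$ of it. By (I2), the source is represented by a point $p'$, and $\mathrm{dist}_G(p,p')\le s/\alpha$. There are two cases.

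*The point $p$ is old and its fine home is closed.* By Lemma 5.2(2), $p'$ is old and lies in this home. So the source belongs to the client's group.

*Otherwise.* The client is then represented at tier $g+1$, and we must show that the source is too. Suppose not, so that $p'$ is old and its coarse home is closed. Apply Lemma 5.2(2) to $p'$ and the coarse cover. It shows that $p$ is old and $\mathrm{dist}_{H^\circ}(p,p')\le s$. Thus the fine home of $p$ is open and contains $p'$. This home has diameter at most $\chi s$, so all its vertices lie in the coarse home of $p'$. One of these vertices is marked, a contradiction.

Hence (I2) holds at tier $g+1$. Tier $h$ exports nothing, so every client is grouped. Finally, $R_{h+1}\le(2\alpha\chi)^{O(h)}r$. ∎

**Lemma 5.5 (weighted nets).** *Let $r>0$. Consider a dynamic set of* elements, *each with a location, a mass and a size. There is a hierarchy that, when valid, outputs a set of elements pairwise more than $r$ apart. Every element is implicitly assigned to an output element that is within $\kappa r$ and has at least its mass. Each output element stores the total size assigned to it.*

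*Proof.* The points of tier $g$ represent disjoint, possibly empty sets, whose union is the set of elements not assigned by earlier tiers. Each point stores the total size of its set and a *leader*. The leader is a current element at the point's location, and its mass is at least that of every element of the set. The set lies within $R_g$ of the point. Tier $0$ has one point per element, and $R_0=0$.

The tier computes an $\alpha r$-cover and scans the old points by decreasing leader mass. It treats a point $p$ as follows.

- If no cluster containing $p$ has an *owner*, then $p$ becomes the owner of all these clusters and an item of each. One of these items represents the set of $p$, and the others represent the empty set.
- Otherwise $p$ becomes an item of one owned cluster that contains it.

While the clusters of an owner are closed, the tier outputs the owner's leader and assigns to it everything represented by the items of those clusters. The point exported by a fragment takes its leader and location from the fragment's earliest item in the scan order.

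We add two rules to the handling of changes. First, when a cluster opens, all clusters with the same owner open. Second, the location of every exported point is marked.

These rules cause no cascade. A cluster is intact at the moment it opens. If it has items, its exported point is therefore located at its owner, all of whose clusters open anyway. So one mark opens $O(n^{2\delta})$ clusters in total. The only other marks come from the change itself and from the $O(n^\delta)$ fragments that it alters. A change still takes $n^{O(\delta)}$ time.

By Lemma 5.2(1) and the scan order, the invariants hold with $R_{g+1}=R_g+\chi\alpha r$. For the same reasons, every assignment made at tier $g$ respects masses and has length at most $R_{g+1}$.

It remains to prove separation. Let $p$ be an owner whose leader is output at tier $g$. Its home is closed. By Lemma 5.2(2), every point of tier $g$ within $r$ of $p$ is old and located in that home. Such a point is not another owner, and its location is unmarked. On the other hand, every point of a later tier shares its location with an export of tier $g$. That location is marked, and it is the location of a current point of tier $g$. So all other outputs of tiers $g,\dots,h$ are farther than $r$ from $p$. ∎

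### 5.3 Proof of Theorem 5.1

Set $a=2\kappa$, $b=8\kappa(a+2)$ and $K=2\kappa+\kappa b$. Level $0$ never changes. For each level $i\ge1$, we run three hierarchies.

1. **Masses.** Apply Lemma 5.4 with radius $2r_i$. Every vertex is both a client and a source, and we sum values equal to $1$. Regard each group as an element whose size is its number of clients and whose mass is its number of sources. The mass is at least $|\mathrm{Ball}[v,2r_i]|$ for each client $v$ of the group. It is at most the size of the ball of radius $ar_i$ around the group's location.

2. **Nodes.** Apply Lemma 5.5 to these elements with radius $br_i$. The locations and masses of the outputs give $N_i$ and $\mu_i$. Let $\pi_i(v)$ be the node to which the group of $v$ is assigned. Then (P1)–(P3) hold, and each node $c$ stores $|\pi_i^{-1}(c)|$.

3. **Children.** Apply Lemma 5.4 with radius $(a+2)r_i$, clients $N_i$ and sources $N_{i-1}$. The values are pairs (mass, name), combined by maximum. Any two members of a group are within $2\kappa(a+2)r_i=br_i/4$. By (P1), each group therefore has exactly one client $c$. Its source set contains $\pi_{i-1}(c)$, and its heaviest source is a child of $c$ satisfying (P4).

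A change to one node or pointer affects $O(1)$ chains. Their rows and types can be recomputed in $\tilde O(1)$ time.

Steps 1 and 2 do not use other levels. So at most three hierarchies are composed, and the total overhead is $n^{O(\eta)}$. Part (a) now follows from Lemma 5.3(a).

For part (b), use Lemma 5.3(b). Run Step 2 on every candidate from Step 1, and run Step 3 on every pair of candidates for $N_i$ and $N_{i-1}$. Each level then has $2^{\mathrm{poly}(1/\eta)}$ candidates, a number independent of $\rho$. Keep one table for every combination of candidates across the levels. The indicated candidates give the table of a skeleton.

Other combinations may contain inconsistent records. In every table we ignore nodes that share a location within a level, pointers that share an endpoint with another pointer between the same two levels, and rows without a legal type. Chains then remain disjoint, so the time bound holds for all tables.

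There are $2^{\mathrm{poly}(1/\eta)L}$ tables, and $L\le\log_\rho(nW)+2$. For a sufficiently large $\rho=2^{\mathrm{poly}(1/\eta)}$, both this number and $Q$ are $O(n^\eta)$. ∎

## 6 From Skeletons to $k$-Clustering on Fully Dynamic Graphs

Corollary 4.8 may return very different solutions for nearly equal tables. To maintain an explicit solution, we need a selection that moves slowly. As in dynamic $k$-median on point sets [FLNS21, BCF25], we postpone recomputation for as long as there are centers to spare.

### 6.1 A Stable Selection

For $\theta>0$, let $\mathcal F_\theta$ be the union of the sets $\Pi_B$ over the grid budgets of price at most $\theta$. This set is downward closed and does not change over time. Define
$$\sigma_\theta(\nu)=\max\{|x|:x\in\mathcal F_\theta,\ x\le\nu\}.$$
The *movement* of a vector is the sum of the $\ell_1$ norms of its changes.

**Lemma 6.1.** *In $\mathrm{poly}(Q)$ time per update, one can maintain $x_\theta\in\mathcal F_\theta+\mathcal F_\theta$ with $x_\theta\le\nu$ and $|x_\theta|\ge\sigma_\theta(\nu)$. If $\nu$ has movement $D$, then $x_\theta$ has movement $O(D+n)$.*

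*Proof.* We work in epochs. Let $\nu^\circ$ be the count vector at the start of an epoch. Choose $x'\in\mathcal F_\theta$ maximizing $|x'|$ subject to $x'\le\nu^\circ$. Then choose $x''\in\mathcal F_\theta$ maximizing $q=|x''|$ subject to $x''\le\nu^\circ-x'$. Each choice takes at most $Q$ linear programs.

The epoch lasts while $|\nu-\nu^\circ|\le q$. During the epoch, let $x_\theta=\min(\nu,x'+x'')$. Then
$$|x_\theta|\ge|x'|+q-|(\nu^\circ-\nu)^+|\ge\sigma_\theta(\nu^\circ)+|(\nu-\nu^\circ)^+|\ge\sigma_\theta(\nu).$$
Within an epoch, $x_\theta$ moves no more than $\nu$ does.

Suppose the epoch ends with $\Delta=|\nu-\nu^\circ|>q$, and the next epoch chooses $u'$ and $u''$. The coordinatewise increase from $\min(\nu,x'+x'')$ to $u'+u''$ is at most
$$\min\big(u'+u'',(\nu-x')^+\big)\le\min(u',\nu^\circ-x')+\min(u'',\nu^\circ-x')+(\nu-\nu^\circ)^+.$$
The first two terms on the right were feasible choices for $x''$, so each has norm at most $q$. The increase is therefore at most $3\Delta$.

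The values $\Delta$ sum to at most $D$ over all epochs. The total decrease of $x_\theta$ exceeds its total increase by at most $n$. ∎

### 6.2 Putting Everything Together

*Proof of Theorem 1.1.* Maintain the tables of Theorem 5.1(b). Answer a query by applying Corollary 4.8 to the indicated table. Every operation takes $n^{O(\eta)}$ time, which is $O(n^\epsilon)$ for a sufficiently small $\eta=\Theta(\epsilon)$. ∎

*Proof of Theorem 1.2.* Maintain one table by Theorem 5.1(a). The number of row changes, and hence the movement of $\nu$, is $(n+m+t)n^{O(\eta)}$.

We combine different prices by doubling, as for incremental medians [CKNY08]. Round the positive prices of the grid budgets up to powers of two, obtaining at most $Q$ distinct values $\theta_1<\theta_2<\cdots$. Run Lemma 6.1 for each of them. Put $u_0=0$ and
$$u_j=\min(\nu,\ x_{\theta_1}+\dots+x_{\theta_j}).$$

Let $j^*$ be the first index with $|u_{j^*}|\ge n-k$. By Lemmas 4.6 and 6.1, it exists and $\theta_{j^*}\le222\rho^2\,\mathrm{OPT}$.

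List the nonnegative numbers $(u_j-u_{j-1})_\tau$ in lexicographic order of $(j,\tau)$. Truncate the list at total exactly $n-k$, and add up the retained amounts by type to get a vector $x$. Then $x\le u_{j^*}\le\nu$ and $|x|=n-k$.

Let $B$ be the sum of the budgets currently used by $x_{\theta_1},\dots,x_{\theta_{j^*}}$, two for each vector. By Observation 4.5,
$$x\in\Pi_B,\qquad \mathrm{price}(B)\le2\sum_{j\le j^*}\theta_j\le4\theta_{j^*}.$$
After each update, round $x$ by Lemma 4.7. Then move as few rows as possible into or out of $S$ so that $S$ omits exactly $\hat x_\tau$ rows of each type. This gives $|S|\le k$ and $f(d_S)=O(\rho^6)\,\mathrm{OPT}$.

It remains to count the moves. Truncating a nonnegative list at a fixed total at most doubles $\ell_1$ distances. So the movement of $x$ is $O(Q)$ times the combined movement of $\nu$ and all the $x_{\theta_j}$. Rounding adds at most $2Q$ per update, and each row that changes type adds $O(1)$ moves. By Lemma 6.1, the total time is $(n+m+t)n^{O(\eta)}$. Choose $\eta=\Theta(\epsilon)$ sufficiently small. ∎

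**Disconnected graphs.** Fix one vertex, and keep it joined to each of its non-neighbors by an artificial edge of weight $n^3W$. Normalize $f(1,0,\dots,0)=1$. If the true optimum is finite, it is at most $n^2W$, so no $O(1)$-approximate solution serves a vertex through an artificial edge. If the true optimum is infinite, the new optimum is at least $n^3W$, which the cost estimate detects. Theorems 1.1 and 1.2 therefore hold for disconnected graphs as well.

## Appendix A: Missing Proofs

*Proof of Lemma 3.3.* Call a row *active* if its entries in the currently fractional coordinates sum to more than $\Delta$. By the bound on the column sums, there are fewer active rows than fractional coordinates. So we can move the fractional coordinates in a direction that preserves all active rows, until one of them becomes an integer. Repeat until all coordinates are integers. A row changes only after it becomes inactive. From then on, each remaining coordinate changes by at most $1$ overall, so the row changes by at most $\Delta$. ∎

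*Proof of Lemma 3.4.* Let $\theta=n^{\delta/3}$, and let $\mathrm{vol}(A)=\sum_{v\in A}(1+\deg_H v)$. We proceed in rounds. A round starts with $H'=H$ and with the set $U$ of vertices that have no home yet.

While $U\ne\emptyset$, pick $v\in U$ and let $A_j=\mathrm{Ball}_{H'}[v,2js]$. Take the first $j\ge0$ with
$$|A_{j+1}\cap U|\le\theta\,|A_j\cap U|\quad\text{and}\quad\mathrm{vol}(A_{j+1})\le\theta\,\mathrm{vol}(A_j).$$
Both quantities lie between $1$ and $O(n^2)$, so $j=O(1/\delta)$. Output a shortest-path tree of $\mathrm{Ball}_{H'}[v,(2j+1)s]$ as a cluster, and make it the home of $A_j\cap U$. Delete its vertices from $H'$, and delete $A_{j+1}$ from $U$.

Every vertex remaining in $U$ still has its whole radius-$s$ ball in $H'$, so each home contains the required ball. The clusters of one round are disjoint. Exploring $A_{j+1}$ is charged to the deleted set $A_j$, so a round takes $\tilde O(\theta|H|)$ time. Each round gives homes to at least a $1/\theta$ fraction of the vertices that lack one. Hence $O(\theta\log n)$ rounds suffice. ∎
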